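\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,natbib}
\usepackage{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Rule of signs for the consistency of the\\zero-frequency test for count distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The zero-frequency test compares the observed proportion of zeros with the one that a count model predicts from the sample mean. The number of members of an alternative power series family against which the test is inconsistent is studied. If the alternative and the null family have coefficients $a_k$ and $b_k$, with $a_0=b_0=1$, this number is proven to be at most the number of changes of monotonicity of $(a_k/b_k)^{1/k}$. The bound counts multiplicities and is attained, at arbitrarily prescribed means, for every null family with full support. A companion rule holds for natural exponential families, discrete or not: two variance functions meet at most as many times as the log-likelihood ratio changes convexity. The rules give the number of samples with different means that restores consistency, and they are applied to the shifted Borel, Geometric and Bell families. No such rule holds if the probability of zero is replaced by the distribution function at a positive integer.
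\end{abstract}

\section{Introduction}

Many one-parameter models for count data, including the Poisson, Geometric, Bell and shifted Borel models, are power series families (e.g., \citealt{jkk}). In such a family the mean determines the probability of zero, so the fit can be checked by comparing the observed and the predicted proportion of zeros. For the Poisson model this is the score test of \cite{broek}. \cite{dinoia} developed the test for general one-parameter models. They derived it from a distance between probability generating functions (p.g.f.s), for a class $\Delta$ of alternatives under which the ratio of the two p.g.f.s is monotone.

Outside $\Delta$, the test is consistent provided that the alternative and the null law with the same mean have different probabilities of zero. It is then natural to ask how often this condition can fail, that is, how many members of an alternative family can escape the test. The probability of zero is rarely an explicit function of the mean, so an answer is useful only if it can be read from the probability mass functions (p.m.f.s).

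Two lines of work are close to this question. The first gives conditions for one family to dominate another at every mean. A concave log-likelihood ratio implies the convex order between laws with equal means, and hence orders both the variances and the probabilities of zero (\citealt{whitt}; \citealt{yu}, Theorem 12). Related criteria for weighted Poisson families are due to \cite{kokonendji}. The second line compares two power series at the same argument. Their ratio inherits monotonicity from the ratio of the coefficients (\citealt{biernacki}), and the cases of one and two changes of monotonicity were treated by \cite{yang} and \cite{mao}; see \cite{karp} for a survey and for further extensions. Both lines can be traced to the variation diminishing property of totally positive kernels (\citealt{karlin,brown}). That property concerns a linear transform, whereas matching the means is a nonlinear operation. No general bound seems to be available for two families that do cross when compared at equal means.

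In this paper, sharp bounds of this kind are obtained, in the form of two rules of signs of Descartes type. The first bounds the number of means at which two power series families have the same probability of zero, and thus answers the question above. The second bounds the number of means at which they have the same variance. It contains the variance comparison under relative log-concavity as the case of no crossing, and it controls how often a family can enter and leave $\Delta$. Both bounds depend only on the likelihood ratio, and neither can be improved for any likelihood ratio.

Section \ref{sec:prelim} fixes the notation. The two rules and their sharpness are proven in Section \ref{sec:rules}, and Section \ref{sec:families} applies them to three null families. Two modifications of the test are examined in Section \ref{sec:modified}. In Section \ref{sec:line} the rule for variances is extended to the real line. Section \ref{sec:disc} discusses the scope of the results.

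\section{Preliminaries}
\label{sec:prelim}

Let $A(x)=\sum_{k\ge0}a_kx^k$ be a non-constant series with $a_0=1$, $a_k\ge0$ and radius of convergence $R_A>0$. The family $A$ consists of the laws with p.m.f. $a_kx^k/A(x)$, where $0<x<R_A$. Every count law with $0<P(X=0)<1$ and a finite exponential moment belongs to such a family. The mean $m_A(x)=xA'(x)/A(x)$ maps $]0,R_A[$ increasingly onto an open interval $M_A$ with left end point $0$. Denote its inverse by $x_A$, and denote by $\psi_A(\mu)=1/A(x_A(\mu))$ and $v_A(\mu)$ the probability of zero and the variance of the member with mean $\mu$. These functions are real analytic and, since the variance is $xm_A'(x)$,
\begin{equation}
\label{eq:basic}
(\log x_A)'=\frac1{v_A},\qquad (\log\psi_A)'=-\frac{\mu}{v_A}.
\end{equation}

The null family is given in the same way by $B(x)=\sum_k b_kx^k$. Its support $S$ is assumed to be $\bbN_0$ or $\{0,\ldots,N\}$ with $N\ge2$. An \emph{alternative} is a family $A$ whose support is contained in $S$ and which differs from the null family, i.e. $A(x)$ is not of the form $B(\lambda x)$. Put $M=M_A\cap M_B$.

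For a sample of size $n$ with mean $\widehat\mu_n$ and proportion of zeros $\widehat P_n(0)$, the statistic of \cite{dinoia} takes the form
$$
Z_n=\frac{\sqrt n\,\big(\psi_B(\widehat\mu_n)-\widehat P_n(0)\big)}{\sigma(\widehat\mu_n)},\qquad
\sigma^2(\mu)=\psi_B(\mu)\big(1-\psi_B(\mu)\big)-\frac{\mu^2\psi_B^2(\mu)}{v_B(\mu)}>0,
$$
with $Z_n=0$ if $\widehat\mu_n\notin M_B$. It is asymptotically standard normal under the null hypothesis, which is rejected for large $|Z_n|$. Let the sample come from the member of $A$ with mean $\mu\in M$. If $\psi_A(\mu)\ne\psi_B(\mu)$, then $|Z_n|\to\infty$ in probability. Otherwise $Z_n$ has a centred normal limit by the Delta Method, so the power does not tend to one. Accordingly, a zero of $\psi_A-\psi_B$ in $M$ is called a \emph{blind mean} of $A$.

The number of \emph{turns} $\tau(u)$ of a finite sequence $u$ is the number of times that a rise is followed by a fall or a fall by a rise, ties being discarded. For an infinite sequence, or a function on an interval, it is the supremum over finite increasing choices of the argument. Three elementary facts will be used. First, $\tau$ does not increase if terms are deleted, or if a value lying between two consecutive terms is inserted between them. Second, an upper bound on the number of turns, or of sign changes, passes to pointwise limits. Third, the number of turns of a $C^1$ function is the number of sign changes of its derivative.

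Let $L_k=a_k/b_k$ and, for $k\in S\setminus\{0\}$, let
$$
c_k=L_k^{1/k},\qquad d_k=\frac{L_k}{L_{k-1}},
$$
where $d_k=\infty$ is allowed and terms of the form $0/0$ are omitted. Rescaling the argument of $A$ or $B$ multiplies both sequences by a constant. Hence $\tau(c)$ and $\tau(d)$ can be computed from any one member of each family. When the $L_k$ are positive, $\tau(d)$ is the number of changes of convexity of $\log L_k$, and
\begin{equation}
\label{eq:cd}
k(k+1)\log\frac{c_{k+1}}{c_k}=\sum_{j=1}^k j\log\frac{d_{j+1}}{d_j}.
\end{equation}
Partial summation does not add sign changes, so in this case $\tau(c)\le\tau(d)$.

Finally, define $\lambda_0(x)$ and $\lambda_1(x)$, whenever they exist in $]0,R_B/x[$, by
$$
B\big(\lambda_0(x)\,x\big)=A(x),\qquad m_B\big(\lambda_1(x)\,x\big)=m_A(x).
$$
If $\mu=m_A(x)\in M$, then
\begin{equation}
\label{eq:link}
\sgn\lambda_0'(x)=\sgn\big(\psi_A(\mu)-\psi_B(\mu)\big),\qquad
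\sgn\lambda_1'(x)=\sgn\big(v_A(\mu)-v_B(\mu)\big).
\end{equation}
Indeed, with $\nu=m_B(\lambda_0(x)x)$, logarithmic differentiation gives $\nu(1+x\lambda_0'/\lambda_0)=\mu$. So $\lambda_0'$ has the sign of $\mu-\nu$, while $\psi_B$ is decreasing and $\psi_B(\nu)=\psi_A(\mu)$. The second identity follows from \eqref{eq:basic}, as $\lambda_1(x)=x_B(\mu)/x_A(\mu)$.

\section{The rules of signs}
\label{sec:rules}

By \eqref{eq:link}, the blind means correspond to the critical points of $\lambda_0$. Descartes' rule, applied to $A(x)-B(\lambda x)$, shows that $\lambda_0$ takes each value at most $\tau(c)+1$ times. This controls the turns of $\lambda_0$ only if $\tau(c)\le1$, since a function taking each value at most three times can turn arbitrarily often. The following proposition covers all cases.

\begin{proposition}
\label{prop:main}
For every alternative $A$, counting zeros with their multiplicities,
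\begin{enumerate}
\item[(i)] $\psi_A-\psi_B$ has at most $\tau(c)$ zeros in $M$;
\item[(ii)] $v_A-v_B$ has at most $\tau(d)$ zeros in $M$.
\end{enumerate}
\end{proposition}

The proof adapts two classical devices. One is repeated multiplication by $1+x$ (\citealt{polya}), used as a nonlinear version of corner cutting (\citealt{lane}). The other is the splitting of a multiple zero of a solution of a parabolic equation (\citealt{sturm,angenent}). The flow used for this purpose is familiar from Bayesian sequential estimation (e.g., \citealt{ekstrom}).

\begin{proof}
The first two steps bound the numbers of sign changes, and do not require the families to be distinct.

\medskip\noindent
\emph{Step 1: finitely many positive coefficients.} Let $S=\{0,\ldots,N\}$ and $a_k>0$ on $S$, so that $\lambda_0$ and $\lambda_1$ exist on $]0,\infty[$. For $n\ge0$ put
$$
a_{n,j}=\sum_k\binom n{j-k}a_k,\qquad b_{n,j}(\lambda)=\sum_k\binom n{j-k}b_k\lambda^k,\qquad\lambda>0.
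$$
These numbers are positive for $0\le j\le N+n$ and vanish otherwise. Both arrays satisfy Pascal's recurrence $a_{n+1,j}=a_{n,j}+a_{n,j-1}$.

For $1\le j\le N+n$, the function
$$
\lambda\mapsto a_{n,j}-b_{n,j}(\lambda)=\sum_{k\ge1}\binom n{j-k}b_k\,(c_k^k-\lambda^k)
$$
is strictly decreasing and has a unique positive zero $c_{n,j}$, with $c_{0,j}=c_j$. For $j=0$ and $j=N+n+1$ it vanishes identically. By the recurrence, the row $(c_{n+1,j})_j$ has the same first and last term as the row $(c_{n,j})_j$, and every other $c_{n+1,j}$ lies between $c_{n,j-1}$ and $c_{n,j}$. The new row is thus obtained by inserting intermediate values and deleting terms. Hence every row has at most $\tau(c)$ turns.

Next let $\rho_{n,j}(\lambda)=a_{n,j}/b_{n,j}(\lambda)$ and $\delta_{n,j}=\rho_{n,j}-\rho_{n,j-1}$, the latter for $1\le j\le N+n$. Since $(j-k)\binom{n+1}{j-k}=(n+1)\binom n{j-1-k}$, the law with p.m.f. proportional to $k\mapsto\binom{n+1}{j-k}a_k$ has mean
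$$
m^A_{n,j}=j-\frac{n+1}{1+a_{n,j}/a_{n,j-1}}.
$$
Let $m^B_{n,j}(\lambda)$ be the analogous mean with $b_k\lambda^k$ in place of $a_k$. Then $\delta_{n,j}(\lambda)$ has the sign of $m^A_{n,j}-m^B_{n,j}(\lambda)$. The two laws have a common support with at least two points, and $m^B_{n,j}(\lambda)$ increases strictly from its smallest to its largest point. Therefore there is a unique $d_{n,j}>0$ such that $\delta_{n,j}(\lambda)$ has the sign of $d_{n,j}-\lambda$. Moreover $d_{0,j}=d_j$, because $\rho_{0,j}=L_j\lambda^{-j}$.

By the recurrence, $\rho_{n+1,j}$ is a weighted average, with positive weights, of $\rho_{n,j-1}$ and $\rho_{n,j}$ for $1\le j\le N+n$, while the first and last terms of the row are unchanged. Thus
$$
\delta_{n+1,j}=(\rho_{n+1,j}-\rho_{n,j-1})+(\rho_{n,j-1}-\rho_{n+1,j-1})
$$
is a combination with positive coefficients of $\delta_{n,j}$ and $\delta_{n,j-1}$, only one of which is present if $j=1$ or $j=N+n+1$. So $d_{n+1,j}$ lies between $d_{n,j-1}$ and $d_{n,j}$, with the first and last terms again unchanged. Hence every row $(d_{n,j})_j$ has at most $\tau(d)$ turns.

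Now fix $x>0$ and take $j=j_n(x)=\lfloor nx/(1+x)\rfloor$. As $n\to\infty$, $\binom n{j-k}/\binom nj\to x^k$ for each $k$, and likewise with $n+1$ as the upper index. Consequently
$$
\frac{a_{n,j}-b_{n,j}(\lambda)}{\binom nj}\to A(x)-B(\lambda x),\qquad
m^A_{n,j}-m^B_{n,j}(\lambda)\to m_A(x)-m_B(\lambda x).
$$
All these functions are strictly decreasing in $\lambda$, so their zeros converge: $c_{n,j_n(x)}\to\lambda_0(x)$ and $d_{n,j_n(x)}\to\lambda_1(x)$. Since $j_n(x)$ is non-decreasing in $x$, it follows that $\tau(\lambda_0)\le\tau(c)$ and $\tau(\lambda_1)\le\tau(d)$. By \eqref{eq:link}, $\psi_A-\psi_B$ and $v_A-v_B$ have at most $\tau(c)$ and $\tau(d)$ sign changes, respectively.

\medskip\noindent
\emph{Step 2: general coefficients.} If a sequence of series with non-negative coefficients converges to $A$ locally uniformly in $|x|<R_A$, their functions $\psi$ and $v$ converge to $\psi_A$ and $v_A$ pointwise on $M_A$. Truncating $A$ and $B$ at a common large degree only deletes terms of $c$ and $d$. So $S$ may be assumed finite, and it remains to remove the vanishing coefficients of $A$.

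For (i), replace each $c_k=0$ by $\varepsilon$. For small $\varepsilon>0$ this does not change $\tau(c)$. For (ii), replace $L_k$ by $\max_jL_j\varepsilon^{|k-j|}$. For small $\varepsilon$ the positive $L_k$ are unchanged. If $i<j$ are successive points of the support of $A$ with $j-i\ge2$, the new values for $i\le k\le j$ are $\max(L_i\varepsilon^{k-i},L_j\varepsilon^{j-k})$, which form a log-convex sequence. Hence the pair of terms $0,\infty$ in $d$ becomes a non-decreasing block, whose first term tends to $0$ and whose last term tends to $\infty$ as $\varepsilon\to0$. A final run of zeros of $L$ gives a constant block $\varepsilon$ in place of the term $0$. Thus $\tau(d)$ is unchanged for small $\varepsilon$. In both cases, Step 1 and the limit $\varepsilon\to0$ give the bound on sign changes.

For use in Section \ref{sec:line}, note that the argument for (ii) does not need $a_0=b_0=1$. It also allows $a_0=0$, since an initial run of zeros gives a constant block $1/\varepsilon$ in place of the term $\infty$.

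\medskip\noindent
\emph{Step 3: multiplicities.} For $t\ge0$, let $A_t$ and $B_t$ be the series with coefficients $a_ke^{-tk^2/2}$ and $b_ke^{-tk^2/2}$. This pair has the same sequences $c$ and $d$ for every $t$. The function $\kappa(\theta,t)=\log A_t(e^\theta)$ is $C^\infty$ for $\theta<\log R_A$ and $t\ge0$, with one-sided derivatives at $t=0$, and $\kappa_{\theta\theta}>0$. Hence the solution $\theta(\mu,t)$ of $\kappa_\theta=\mu$ is $C^\infty$ for $\mu$ in a compact subinterval of $M$ and small $t\ge0$, and so is $I^A(\mu,t)=\mu\theta-\kappa(\theta,t)$. Letting $\psi_A$ and $v_A$ now refer to $A_t$, one has
$$
I^A_{\mu\mu}=\frac1{v_A},\qquad I^A-\mu I^A_\mu=\log\psi_A,\qquad I^A_t=-\kappa_t=\frac{v_A+\mu^2}2 .
$$
Therefore $J=I^A-I^B$ satisfies $J_t=(v_A-v_B)/2=-\gamma J_{\mu\mu}$, where $\gamma=v_Av_B/2>0$. Put
$$
U=J-\mu J_\mu=\log\frac{\psi_A}{\psi_B},\qquad W=J_{\mu\mu}=\frac1{v_A}-\frac1{v_B}.
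$$
Since $U_\mu=-\mu W$, differentiation gives
\begin{equation}
\label{eq:pde}
U_t=-\gamma U_{\mu\mu}+\Big(\frac{2\gamma}\mu-\gamma_\mu\Big)U_\mu,\qquad
W_t=-\gamma W_{\mu\mu}-2\gamma_\mu W_\mu-\gamma_{\mu\mu}W.
\end{equation}
At $t=0$, $U$ and $W$ are analytic in $\mu$ and have the same zeros, with the same multiplicities, as the functions in (i) and (ii). Neither vanishes identically. Indeed, $U\equiv0$ implies $W\equiv0$, and then $x_B/x_A$ is a constant $\lambda$ by \eqref{eq:basic}, so that $m_A(x)=m_B(\lambda x)$ near $0$ and $A(x)=B(\lambda x)$.

Let $u$ be $U$ or $W$, and let $\mu_0$ be a zero of $u(\cdot,0)$ of order $r$. Write $\gamma_0=\gamma(\mu_0,0)$ and $u_{i,j}=\partial_\mu^i\partial_t^ju(\mu_0,0)$. By \eqref{eq:pde}, $u_{i,j+1}+\gamma_0u_{i+2,j}$ is a linear combination of the $u_{i',j'}$ with $j'\le j$ and $i'+2j'<i+2j+2$. Induction on $j$ shows that $u_{i,j}=0$ if $i+2j<r$, and that $u_{r-2j,j}=(-\gamma_0)^ju_{r,0}$. By Taylor's formula, for each real $z$,
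$$
\lim_{t\downarrow0}\frac{u(\mu_0+z\sqrt{2\gamma_0t},\,t)}{(2\gamma_0t)^{r/2}}
=u_{r,0}\sum_{0\le j\le r/2}\frac{(-1)^jz^{r-2j}}{2^jj!\,(r-2j)!}.
$$
The right-hand side is a non-zero multiple of the Hermite polynomial of degree $r$, which has $r$ simple real zeros. So $u(\cdot,t)$ has at least $r$ sign changes in any given neighbourhood of $\mu_0$ when $t>0$ is small. Given finitely many zeros of $u(\cdot,0)$, take disjoint neighbourhoods of them and apply Step 2 to $A_t$ and $B_t$. The sum of their orders is then at most $\tau(c)$ for $U$ and at most $\tau(d)$ for $W$.
\end{proof}

\begin{remark}
\label{rem:few}
If $A$ has only $r$ non-zero coefficients besides $a_0$, or if only $r$ of its coefficients differ from those of $B$, then $c$ has at most $2r$ non-zero increments. Hence there are at most $2r-1$ blind means, wherever these coefficients are located and whatever the null family. If $S=\{0,\ldots,N\}$, then $\tau(c)$ and $\tau(d)$ are at most $N-2$. So, among the families on $S$, which depend on $N-1$ parameters, $B$ is determined by any $N-1$ points of the graph of $\psi_B$ or of $v_B$.
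\end{remark}

\begin{remark}
\label{rem:id}
Suppose that both families are infinitely divisible and that all the coefficients of $\log B$ of positive order are positive. The pair $1+\log A$, $1+\log B$ has the same function $\lambda_0$ as the pair $A$, $B$, and hence the same number of distinct blind means. This number is therefore also bounded by the value of $\tau(c)$ computed from the coefficients of $\log A$ and $\log B$.
\end{remark}

The rules are sharp both when the likelihood ratio is fixed and when the null family is fixed.

\begin{proposition}
\label{prop:sharp}
(i) Let $A$ be an alternative and let $A_t,B_t$ be as in Step 3. Each bound of Proposition \ref{prop:main}, if finite, is attained by the pair $A_t,B_t$ for all large $t$.

(ii) Let $S=\bbN_0$ and let $\mu_1,\ldots,\mu_q$ be distinct points of $M_B$. There is an alternative with $\tau(c)=q$ whose blind means are exactly $\mu_1,\ldots,\mu_q$. There is also an alternative with $\tau(d)=q$ for which these points are exactly the zeros of $v_A-v_B$.
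\end{proposition}

\begin{proof}
(i) For $t>0$ both series are entire and $M_{A_t}\subset M_{B_t}$, so their functions $\lambda_0$ and $\lambda_1$ exist on $]0,\infty[$. At $x=e^{tk}$, dominated convergence gives, as $t\to\infty$,
$$
e^{-tk^2/2}\big(A_t(x)-B_t(\lambda x)\big)=\sum_j(a_j-b_j\lambda^j)e^{-t(j-k)^2/2}\to a_k-b_k\lambda^k.
$$
Thus $\lambda_0(e^{tk})\to c_k$. Similarly, if $a_{k-1}+a_k>0$, then at $x=e^{t(k-1/2)}$ both laws concentrate on $\{k-1,k\}$ and
$$
m_{A_t}(x)-m_{B_t}(\lambda x)\to\frac{a_k}{a_{k-1}+a_k}-\frac{\lambda b_k}{b_{k-1}+\lambda b_k}.
$$
Thus $\lambda_1(e^{t(k-1/2)})\to d_k$. For large $t$ it follows that $\tau(\lambda_0)\ge\tau(c)$ and $\tau(\lambda_1)\ge\tau(d)$, and \eqref{eq:link} gives the claim.

(ii) For $\mathbf c=(c_2,\ldots,c_{q+2})$ near $(1,\ldots,1)$, put $c_1=1$, $c_k=c_{q+2}$ for $k>q+2$, and $a_k=b_kc_k^k$. Choose a further point $\mu_{q+1}\in M_B$. Since $A(x)-B(c_{q+2}x)$ is a polynomial of bounded degree depending continuously on $\mathbf c$, the map
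$$
\mathbf c\mapsto\big(\psi_A(\mu_1),\ldots,\psi_A(\mu_{q+1})\big)
$$
is defined and continuous on a neighbourhood of $(1,\ldots,1)$ in $\bbR^{q+1}$. Different vectors $\mathbf c,\mathbf c'$ give different families, because $c_1=c_1'$. The sequence $c_k/c_k'$ is constant from $k=q+2$ on, so it has at most $q$ turns. By Proposition \ref{prop:main} the map is injective, and by Brouwer's invariance of domain theorem its image is open. The image therefore contains
$$
\big(\psi_B(\mu_1),\ldots,\psi_B(\mu_q),\psi_B(\mu_{q+1})+\varepsilon\big)
$$
for some $\varepsilon>0$. The corresponding $A$ is an alternative with $\tau(c)\le q$ and blind means $\mu_1,\ldots,\mu_q$. By Proposition \ref{prop:main}, $\tau(c)=q$ and there is no other blind mean. For the variances, use the parameters $d_2,\ldots,d_{q+2}$ and $a_k=b_kd_1\cdots d_k$ in the same way.
\end{proof}

The second rule also describes the class $\Delta$. A law outside the null family, with p.g.f. $f$ and mean $\mu$, belongs to $\Delta$ when $D_\mu=(f/g_\mu)'$ does not change sign on $[0,1]$, where $g_\mu$ is the null p.g.f. with mean $\mu$.

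\begin{proposition}
\label{prop:delta}
Let $A$ be an alternative and $\Lambda=x_B/x_A$. The member of $A$ with mean $\mu\in M$ belongs to $\Delta$ if and only if $\Lambda(\mu)$ is the maximum or the minimum of $\Lambda$ on $]0,\mu]$. These means form a union of at most $\tau(d)+1$ intervals.
\end{proposition}

\begin{proof}
For $0<s\le1$, $D_\mu(s)$ has the sign of $\nu-m_B(sx_B(\mu))$, where $\nu=m_A(sx_A(\mu))$. This is the sign of $x_B(\nu)-sx_B(\mu)$ and hence, since $s=x_A(\nu)/x_A(\mu)$, of $\Lambda(\nu)-\Lambda(\mu)$. As $\nu$ ranges over $]0,\mu]$, the first claim follows. By \eqref{eq:basic} and Proposition \ref{prop:main}, $M$ splits into at most $\tau(d)+1$ intervals on which $\Lambda$ is strictly monotone. In each of them, the points at which $\Lambda$ equals its running maximum or minimum form an interval, possibly empty, if every dividing point is assigned to the interval on its left.
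\end{proof}

\section{The rules for some families of distributions}
\label{sec:families}

\cite{dinoia} found the test to be weak against zero-inflated alternatives. For the usual alternatives of this type, the number of blind means is decided by the first three probabilities $p_0,p_1,p_2$, through the index
$$
\omega=\frac{p_0\,p_2}{p_1^2}=\frac{a_2}{a_1^2},
$$
which is constant along the family. Note that the mass at zero is unrestricted in the next proposition, because no condition is placed on $d_1$.

\begin{proposition}
\label{prop:inflated}
Let $S=\bbN_0$ and $M_B=\,]0,\infty[$. Suppose that $a_1>0$, $d_2\ge d_3\ge\cdots$ and $c_k\to0$. Then $A$ has exactly one blind mean if $\omega>b_2/b_1^2$, and none otherwise.
\end{proposition}

\begin{proof}
The support of $A$ is an interval of integers, and on it the terms with $j\ge2$ in \eqref{eq:cd} are non-positive. So $\tau(c)=0$ if $c_2\le c_1$, and $\tau(c)\le1$ in any case. As $c_2>c_1$ is equivalent to $\omega>b_2/b_1^2$, it remains to find a blind mean under this condition.

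Suppose that there is none. The expansion $\psi_A(\mu)=1-\mu+\omega\mu^2+O(\mu^3)$, and the same for $B$, then give $\psi_A>\psi_B$ on all of $M_A$. Since $c_k\to0$, $A$ is entire, so $\psi_A$ and hence $\psi_B$ take arbitrarily small values. Thus $\lambda_0$ exists on $]0,\infty[$, and it is increasing by \eqref{eq:link}. With $\lambda=\lambda_0(1)$, it follows that $B(\lambda x)\le A(x)<\infty$ for all $x\ge1$. But the coefficients $b_k(c_k^k-\lambda^k)$ of $A(x)-B(\lambda x)$ are negative for all large $k$, so this function tends to $-\infty$, a contradiction.
\end{proof}

\subsection{Shifted Borel family}

Here $b_k=(k+1)^{k-1}/k!$, so $b_k/b_{k-1}=(1+1/k)^{k-1}$ is increasing and $b_2/b_1^2=3/2$. Proposition \ref{prop:inflated} applies whenever $p_0,p_1>0$, the sequence $(p_k)_{k\ge1}$ is log-concave without internal zeros, and $p_k^{1/k}\to0$. This includes the Poisson, Binomial and Conway--Maxwell--Poisson laws (the last with positive exponent) with any modified mass at zero. The family generated by such a law has one blind mean if $\omega>3/2$ and none otherwise.

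\subsection{Geometric family}

Here $b_k=1$, and the same alternatives have one blind mean if $\omega>1$ and none otherwise. For instance, mix the Binomial law with parameters $5$ and $0.9$ with a point mass at zero of weight $0.2$. The result is the member with mean $3.6$ of the family $A(x)=1+\{(1+x)^5-1\}/25001$. Solving $A(x)=1+m_A(x)$ places the unique blind mean near $3.49$. This accounts for the empirical powers of $2.8\%$ and $3.4\%$ reported for this alternative in Tables 1 and 2 of \cite{dinoia}.

Consistency along a whole family does not require the family to stay in $\Delta$. Take $A(x)=1/(1-x)-x/2$. Then $c=(1/2,1,1,\ldots)$, so there is no blind mean. On the other hand,
$$
m_A(x)-m_B(x)=\frac{x\,(m_B(x)-1)}{2A(x)}
$$
shows that $\Lambda(\mu)-1$ has the sign of $\mu-1$, and $\Lambda(\mu)\to1$ as $\mu\to\infty$. By Proposition \ref{prop:delta}, every member with a large mean lies outside $\Delta$.

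\subsection{Bell family}

Here $k!\,b_k$ is the $k$-th moment of the Poisson law with unit mean. Hence $(k!\,b_k)_k$ is log-convex, $(k!\,b_k)^{1/k}\to\infty$ and $b_2/b_1^2=1$. Proposition \ref{prop:inflated} applies whenever $p_0,p_1>0$ and $(k!\,p_k)_{k\ge1}$ is log-concave without internal zeros. In particular, the family generated by a zero-modified Poisson or Binomial law has one blind mean if $\omega>1$ and none otherwise.

Since $\log B(x)=e^x-1$, Remarks \ref{rem:few} and \ref{rem:id} show that a compound Poisson family with $r$ possible jump sizes has at most $2r-1$ blind means. For a Generalized Hermite family, whose jump sizes are $1$ and some $j\ge2$, direct inspection of $c$ gives at most two. The same holds under the Geometric and shifted Borel hypotheses, for which $\log B$ has coefficients $1/k$ and $k^{k-1}/k!$.

\section{Asymptotic behaviour of two modified tests}
\label{sec:modified}

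Counts are often observed in several groups which share a power series family but have different means, as in a generalized linear model with one factor. The first rule says how many groups are needed for consistency.

\begin{proposition}
\label{prop:groups}
Let $q$ independent samples, with sizes tending to infinity, be drawn from members of a family $A$ with distinct means $\mu_1,\ldots,\mu_q\in M$. Let $G$ be the sum of the squares of their statistics $Z_n$. If $A$ is the null family, $G$ converges in distribution to $\chi^2_q$. If $A$ is an alternative with $\tau(c)<q$, then $G\to\infty$ in probability. When $S=\bbN_0$, for any choice of the means there is an alternative with $\tau(c)=q$ against which the test based on $G$ is inconsistent.
\end{proposition}

\begin{proof}
Under the null hypothesis, the $q$ statistics are independent and asymptotically standard normal. If $\tau(c)<q$, some $\mu_i$ is not blind by Proposition \ref{prop:main}, and the corresponding square diverges. For the alternative of Proposition \ref{prop:sharp}(ii), all the statistics have centred normal limits, so the probability of acceptance does not tend to zero.
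\end{proof}

A different remedy, suggested by \cite{dinoia} and developed for the Poisson hypothesis by \cite{poissonity}, replaces the probability of zero by the distribution function at an integer $h\ge1$. Let $F_A(\mu)$ be the probability of $\{0,\ldots,h\}$ under the member of $A$ with mean $\mu$. For fixed $h$, the test is inconsistent at the zeros of $F_A-F_B$. Their number cannot be bounded by any function of $\tau(c)$, $\tau(d)$ and $h$.

\begin{proposition}
\label{prop:cdf}
Let $B(x)=e^x$ and $h\ge1$. For every $q$ there is an alternative with $\tau(c)\le\tau(d)\le2$ such that $F_A-F_B$ has at least $q$ sign changes.
\end{proposition}

\begin{proof}
Given integers $k_1,\ldots,k_j\ge h+2$ and numbers $\varepsilon_1,\ldots,\varepsilon_j>0$, put
$$
\log L_k=k\quad(k\le h),\qquad
\log L_k=h-1-\sum_{i=1}^j\varepsilon_i\frac{(k-k_i)_+}{k_i-h}\quad(k>h).
$$
The sequence $\log d_k$ starts with $1,\ldots,1,-1,0$ and is non-increasing afterwards, so $\tau(c)\le\tau(d)\le2$. Let $\eta=1-\sum_i\varepsilon_i$ and $\zeta=\sum_i\varepsilon_i/(k_i-h)$. For large $k$, $\log L_k=h-\eta-\zeta(k-h)$. Hence, with $y=xe^{-\zeta}$, $A(x)$ differs from $e^{(1+\zeta)h-\eta}e^y$ by a polynomial, and $m_A(x)=y+O(e^{-y/2})$. It follows that, as $\mu\to\infty$,
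\begin{align*}
\frac{F_A(\mu)}{F_B(\mu)}
&=e^\eta\,\frac{\sum_{k\le h}e^{-(1+\zeta)(h-k)}\mu^k/k!}{\sum_{k\le h}\mu^k/k!}\,\big(1+O(e^{-\mu/2})\big)\\
&=e^\eta\Big(1-\frac{h(1-e^{-1-\zeta})}{\mu}+O(\mu^{-2})\Big).
\end{align*}
So $F_A-F_B$ is eventually positive if $\eta>0$ and eventually negative if $\eta=0$.

Proceed by induction on $j$, starting from $j=0$ and $\eta=1$. Suppose that $\eta>0$ and that $F_A-F_B$ has signs $+,-,\ldots,+,-$ at points $\mu_1<\cdots<\mu_{2j}$. Choose a larger point $\mu_{2j+1}$ at which it is positive, and add a term with $\varepsilon_{j+1}=\eta$. This only decreases the coefficients of order greater than $k_{j+1}$, so the $2j+1$ signs are preserved if $k_{j+1}$ is large enough. The new value of $\eta$ is zero, so the difference is negative at some larger point $\mu_{2j+2}$. A small decrease of $\varepsilon_{j+1}$ restores $\eta>0$ and preserves all $2j+2$ signs.
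\end{proof}

\section{Natural exponential families on the real line}
\label{sec:line}

The rule for variances does not depend on the lattice. Let $P$ and $Q$ be non-degenerate laws on $\bbR$ whose Laplace transforms are finite near the origin, and suppose that they generate different natural exponential families. Denote the variance functions by $v_P$ and $v_Q$, and the intersection of the open mean domains by $M$.

\begin{proposition}
\label{prop:line}
Let the zeros of $v_P-v_Q$ in $M$ be counted with their multiplicities.
\begin{enumerate}
\item[(i)] If $dP/dQ=e^\ell$, where $\ell$ is $C^1$ on an open interval carrying $Q$, there are at most $\tau(\ell')$ zeros.
\item[(ii)] If $P$ is supported on $r$ points, there are at most $2r-2$ zeros, whatever $Q$ is.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider sign changes first. Approximate $Q$ in three successive stages: restrict it to a compact interval, round it to a finite equally spaced grid in that interval, and add a small mass at each grid point. In case (i), take the compact interval inside the domain of $\ell$, and approximate $P$ at each stage by $e^\ell$ times the approximation of $Q$. In case (ii), let the interval contain the atoms of $P$, and round them to the grid. At each stage the Laplace transforms converge on the interior of the domain of the limit. By Vitali's theorem their derivatives converge locally uniformly, so the variance functions converge pointwise.

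It therefore suffices to treat the measures on the grid, which an affine map turns into $\{0,\ldots,N\}$. In case (i), by the mean value theorem, $\log d_k$ is the grid spacing times $\ell'(\xi_k)$ for increasing points $\xi_k$, so $\tau(d)\le\tau(\ell')$. In case (ii), $d$ has at most $2r$ terms, so $\tau(d)\le2r-2$. Steps 1 and 2 in the proof of Proposition \ref{prop:main} give the required bounds on sign changes.

If $v_P=v_Q$ on an open interval, the two cumulant generating functions agree on an interval up to a translation and an additive constant, and the families coincide. So the zeros have finite order. Multiplying $P(dy)$ and $Q(dy)$ by $e^{-ty^2/2}$ and renormalizing preserves $\ell'$ and $r$. Step 3 then applies to $W$, with integrals in place of sums.
\end{proof}

\begin{remark}
The bound in (ii) is attained for every $Q$ with more than $r\ge2$ support points. Let $P$ be the $r$-point Gauss quadrature of $Q$, which has the same moments up to order $2r-1$ and a smaller moment of order $2r$. In terms of the cumulants $\kappa_i$, the $j$-th derivative of a variance function is $\kappa_{j+2}/\kappa_2^j$ plus a function of $\kappa_2,\ldots,\kappa_{j+1}$. So $v_P-v_Q$ has a zero of order exactly $2r-2$ at the common mean, with a negative leading coefficient. Consequently, $v_P<v_Q$ at every other point of $M$.
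\end{remark}

\section{Discussion}
\label{sec:disc}

The zero-frequency test uses only two summaries of the data, and some alternatives necessarily escape it. Along a power series family, their number is at most the number of turns of $(a_k/b_k)^{1/k}$. This can be checked without inverting the mean, which for the Bell family and for most alternatives has no elementary inverse. By Proposition \ref{prop:sharp}, the blind means can be located anywhere, and no better bound can be deduced from the likelihood ratio alone. Proposition \ref{prop:cdf} shows that the guarantee is lost when the zero cell is pooled with the following ones.

The results concern consistency, and do not quantify the finite-sample power near a blind mean. They count members of an open power series family, so a heavy-tailed law at the end point $x=R_A$ is not included, and other curves of alternatives, such as those obtained by thinning, are not covered. It remains open which statistics, besides the frequency of zeros and the variance, obey a rule of signs at equal means.

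\end{document}
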